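# A SHORT PROOF OF THE PEAK-SEPARATION BOUND FOR THE EVIDENCE PROCEDURE

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolpert and Strauss bounded the error of the evidence procedure from below in terms of the distance between the chosen hyperparameter value and the nearest peak of the integrand it is meant to represent. We give a shorter proof, which integrates one instance of the maximum principle and needs no monotonicity argument. As in the original, the hyperparameter is one-dimensional and the integrand is non-negative. We also state a regularity condition that the original leaves tacit: the integrand attains its maximum on each closed bounded interval. We show that the bound is false if this condition is dropped. Their other four theorems are proved in a few lines each, with the necessary hypotheses made explicit.

## 1 Introduction

A Bayesian model often contains a hyperparameter γ, such as a noise level or the strength of a regularizer. The hierarchical calculation integrates over γ. The evidence procedure [3, 4] instead fixes γ at a value γ\* favored by the data. How far apart can the two answers be?

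Wolpert and Strauss [8], revising earlier work of Wolpert [7], addressed this with five theorems. We take their theorem four as the main one, since it gives the lower bound on which their criticism of the procedure rests. It concerns the case where the hierarchical answer is the integral of a non-negative function of a real γ. If every peak of that function is far from γ\*, on the scale set by the posterior density of γ, then the procedure has a large relative error. (MacKay [5] presents the case in favor of the procedure. Nothing here bears on how well it works in practice.)

The proof in [8] is the simplest earlier one we know of. It asserts that the integrand is monotone on one side of γ\*, chooses that side, follows the integrand up to a peak, and fits a rectangle under the graph. For unimodal functions this is the familiar bound on a density by the reciprocal of the distance to its mode [1, ch. VII]. For general functions the monotonicity needs an argument of its own, which [8] does not supply.

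We show that this step can be omitted. On a symmetric interval around γ\* with no peak inside, the integrand is at least as large at one of the two ends as at the center. Adding the values at the two ends makes it unnecessary to know which one. Integrating over the radius of the interval then gives the theorem.

The theorems are due to Wolpert and Strauss, and the maximum principle is classical. Our contribution is its use to prove theorem four in this way. For completeness we prove the other four theorems too, by standard arguments. The convexity used for theorem one is the idea behind Shaked's comparison of an exponential family with its mixtures [6]. The proof of theorem two is that of [8], condensed, and the proof of theorem three ends as theirs does. Theorem five is a case of the usual interpolation between $L^1$ and $L^\infty$ [2, ch. 6]. None of our proofs relies on a result from these sources.

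Section 2 fixes notation and section 3 gives an example. Section 4 proves theorems one through four, numbered as in [8]. Section 5 proves theorem five and examines the hypotheses of the main bound.

## 2 What is being bounded?

Let $D$ be the data, $f$ the unknown, and $A(f)$ a quantity of interest. For a real hyperparameter γ write

$$p(\gamma)=P(\gamma\mid D),\qquad m(\gamma)=E_f(A\mid\gamma,D),\qquad h(\gamma)=m(\gamma)\,p(\gamma).$$

Here $p$ is a probability density. We set $h=0$ wherever $p=0$, so that $h$ is defined on the whole line, and we assume that $h$ is integrable. In [8] the function $h$ is written $E_f(A,\gamma\mid D)$. Taking $A$ to be a delta function makes $m$ a posterior density for $f$.

Fix any γ\* with $p(\gamma^*)>0$, and abbreviate $p^*=p(\gamma^*)$, $m^*=m(\gamma^*)$ and $h^*=m^*p^*$. The evidence procedure reports $m^*$. The hierarchical answer and the procedure's error are

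$$I=E_f(A\mid D)=\int h(\gamma)\,d\gamma,\qquad \Delta=|I-m^*|. \tag{1}$$

Call a point a *peak* of $h$ if it maximizes $h$ over some interval $[a,b]$ and $h$ is strictly smaller at both $a$ and $b$. Let Γ be the infimum of the distances from γ\* to the peaks. If there are none, put $\Gamma=\infty$ and read $\infty\cdot0$ as $0$.

Every peak is a local maximum, but a level stretch partway up a slope contains no peak. So our Γ is at least the distance to the nearest local maximum, which is the quantity used in [8]. The lower bounds of theorem four are nondecreasing in Γ, so our version implies theirs.

Theorems three and four use one regularity condition.

**(R)** The function $h$ attains its maximum on every closed bounded interval.

This holds if $h$ is continuous or upper semicontinuous. It also holds if $h$ is continuous on a closed range $[\gamma_{\min},\gamma_{\max}]$ and zero outside it, in which case an end of the range may be a peak. Section 5 shows that the main bound is false without some condition of this kind.

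## 3 A gaussian example

Take the model used in [8]. The unknown $f$ has dimension $N>2$, and $P(f\mid\gamma)\propto\gamma^{N/2}e^{-\gamma|f|^2}$. The prior on γ is proportional to $1/\gamma$ on $[\gamma_{\min},\gamma_{\max}]$, with $\gamma_{\min}>0$. The likelihood is positive and does not involve γ.

Suppose we want the posterior density at some $f\neq0$. On the allowed range,

$$h(\gamma)=P(f,\gamma\mid D)\propto\gamma^{N/2-1}e^{-\gamma|f|^2}.$$

The only peak is at $\gamma_f=(N-2)/(2|f|^2)$, provided this lies in the range. Between γ\* and $\gamma_f$ the function $h$ is at least $h^*$. Hence $I\ge\Gamma h^*$, which here says

$$P(f\mid D)\ \ge\ |\gamma^*-\gamma_f|\;P(\gamma^*\mid D)\;P(f\mid\gamma^*,D). \tag{2}$$

Think of $1/P(\gamma^*\mid D)$ as the width of the evidence. If $\gamma_f$ is $k>1$ widths from γ\*, the procedure understates the posterior at $f$ by a factor of at least $k$.

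This calculation used the shape of $h$. The task is to obtain $I\ge\Gamma h^*$ without knowing that shape.

## 4 Formal bounds on the error

We first show that a mixture of exponential priors is not itself a prior of the same form. Next comes the upper bound on Δ, and then the two lower bounds. The proof of theorem four needs only the lemma preceding theorem three.

**Theorem 1:** Let $P(f\mid\gamma)=e^{-\gamma U(f)}/Z(\gamma)$ with $0<Z(\gamma)<\infty$. Suppose that $U$ takes at least three values, even after any null set of $f$'s is discarded. If $P(f)\propto e^{-\kappa U(f)}$, then the prior on γ is concentrated at κ.

**Proof:** Divide $P(f)=\int P(f\mid\gamma)\,dP(\gamma)$ by $e^{-\kappa U(f)}$. This shows that

$$\varphi(u)=\int e^{(\kappa-\gamma)u}\,\frac{dP(\gamma)}{Z(\gamma)}$$

has the same finite value at three different points $u$. The integrand is convex in $u$, and strictly convex unless $\gamma=\kappa$. So if $P(\gamma\ne\kappa)>0$, then φ is strictly convex on the interval where it is finite, and cannot take any finite value three times. QED.

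The proof in [8] differentiates with respect to $U$, and so tacitly takes the range of $U$ to be non-discrete. Three values are enough. Two are not, because a mixture of Bernoulli distributions is again Bernoulli.

Now choose $\delta>0$, let $J=[\gamma^*-\delta,\gamma^*+\delta]$, and define

$$\rho=1-\int_Jp,\qquad \epsilon=\Big|\int_{\mathbb R\setminus J}h\Big|,\qquad \tau=\sup_{\gamma\in J,\ p(\gamma)>0}|m(\gamma)-m^*|,\qquad \lambda=\frac{\max\{p(\gamma^*-\delta),\,p(\gamma^*+\delta)\}}{p^*}.$$

Thus ρ and λ describe how concentrated $p$ is, ε is the contribution of the tails, and τ is the variation of $m$ near γ\*.

**Theorem 2:** $\Delta\le\epsilon+\tau(1-\rho)+\rho\,|m^*|$.

**Proof:** Apply the triangle inequality to

$$I-m^*=\int_{\mathbb R\setminus J}h+\int_J(m-m^*)\,p-\rho\,m^*.$$

QED.

In [8] the last term is printed with $m^*$ in place of $|m^*|$. The absolute value is needed when $m^*<0$: if $m=-1$ on $J$ and $m=0$ elsewhere, then $\epsilon=\tau=0$ but $\Delta=\rho$.

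Both lower bounds come from the following form of the maximum principle.

**Lemma:** Assume (R). For every real $t$ with $0<t\le\Gamma$,

$$h^*\le\max\{h(\gamma^*-t),\,h(\gamma^*+t)\}. \tag{3}$$

**Proof:** Otherwise a point maximizing $h$ on $[\gamma^*-t,\gamma^*+t]$ is higher than both ends, and so is a peak at distance less than Γ from γ\*. QED.

Using (3) at one radius gives theorem three.

**Theorem 3:** Assume (R) and $\lambda>0$, and assume that $m^*\ge0$ or $\lambda\le1$. If $h$ has no peak in $(\gamma^*-\delta,\gamma^*+\delta)$, then $\tau\ge m^*(1-\lambda)/\lambda$.

**Proof:** If $m^*\le0$, the right side is at most zero. If $m^*>0$, then (3) with $t=\delta$ gives an end $\gamma'$ of $J$ with $h(\gamma')\ge h^*>0$. Since $0<p(\gamma')\le\lambda p^*$, we have $m(\gamma')\ge m^*/\lambda$. Therefore $\tau\ge m^*/\lambda-m^*$. QED.

The usual setting in [8] has $\lambda<1$. The one sign combination we exclude admits a counterexample: take $m\equiv-1$, with $p$ strictly increasing on $J$.

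Integrating (3) over all radii gives the main theorem.

**Theorem 4:** Assume (R) and $h\ge0$. Then

$$\Delta\ \ge\ m^*\,(\Gamma p^*-1),\qquad\text{and, if }\Gamma>0,\qquad \Delta\ \ge\ I\Big(1-\frac1{\Gamma p^*}\Big).$$

**Proof:** The larger of two non-negative numbers is at most their sum, so (3) gives

$$\Gamma p^*m^*=\Gamma h^*\ \le\ \int_0^\Gamma\big[h(\gamma^*-t)+h(\gamma^*+t)\big]\,dt\ \le\ I. \tag{4}$$

In $\Delta\ge I-m^*$, substitute $I\ge\Gamma p^*m^*$ to get the first bound, and $m^*\le I/(\Gamma p^*)$ to get the second. QED.

It is worth saying exactly what has been saved. The argument in [8] passes from the fact that γ\* is not a maximum to the claim that $h$ grows on one side of it. That inference is not valid by itself, as $1+\gamma\sin(1/\gamma)$ shows near $0$. To justify it one must use the absence of maxima on a whole interval, as in the lemma, then deduce monotonicity, and then show that one side works out to distance Γ. Equation (4) needs only the first of these three steps, since the higher end is allowed to depend on $t$.

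## 5 Variations on the bounds

The last theorem of [8] converts a uniform bound on the error in the posterior into an $L^n$ bound. It is proved there by constructing an extremal density and studying how probability can be moved among three regions. A pointwise estimate suffices.

**Theorem 5:** Let $n\ge1$ and $\mu>0$, and suppose $|P(f\mid D)-P(f\mid\gamma^*,D)|\le\mu$ for all $f$. Then the $L^n$ distance between these two densities is at most $\mu(2/\mu)^{1/n}$.

**Proof:** Call the densities $a$ and $b$. Pointwise, $|a-b|^n\le\mu^{n-1}(a+b)$. Integrating gives $\int|a-b|^n\le2\mu^{n-1}$, and we take $n$th roots. QED.

We finish with four remarks on theorem four.

*The bounds are sharp.* Let $p$ be continuous, positive and decreasing on $[0,1]$ and zero elsewhere, so that its mode is $\gamma^*=0$ and $p^*>1$. Let $h(\gamma)=1+\eta\gamma$ on $[0,1]$, with $\eta>0$. (This is realized by taking $A(f)=f$ and $f=h(\gamma)/p(\gamma)$ given γ and $D$.) Then $\Gamma=1$ and $\Delta=1+\eta/2-1/p^*$. As $\eta\to0$, the error and both lower bounds tend to $1-1/p^*$.

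*Condition (R) cannot be dropped.* Take $A\equiv1$, so that $h=p$ and $\Delta=0$. Let $p(\gamma)=e^\gamma/2$ for $\gamma<0$, let $p(\gamma)=\gamma/100$ on $[0,10]$, and let $p$ vanish beyond $10$. The supremum approached at $0$ is not attained, so the local maximum nearest to $\gamma^*=-1$ is at $10$. Then $\Gamma p^*=11/(2e)>1$, and both bounds fail.

*An open range for γ causes no difficulty.* Suppose $h\ge0$ is continuous on an open interval, such as $(0,\infty)$, and zero outside it. Redefine $h$ at each finite end to be its upper limit there, which may be $+\infty$. Then (R) holds, the integral is unchanged, and the proof of theorem four applies as written. The ends are now eligible to be peaks.

*Non-negativity can be traded for a correction term.* For $h$ of either sign, let $h_+$ and $h_-$ be its positive and negative parts. The right side of (3) is at most $h_+(\gamma^*-t)+h_+(\gamma^*+t)$. Under (R) and for finite Γ, the integration in (4) then gives $\Gamma h^*\le I+\int h_-$, and so

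$$\Delta\ \ge\ m^*(\Gamma p^*-1)-\int h_-.$$

## References

[1] L. Devroye, "Non-Uniform Random Variate Generation," Springer-Verlag, 1986.

[2] G. B. Folland, "Real Analysis: Modern Techniques and Their Applications," second edition, Wiley, 1999.

[3] S. F. Gull, "Developments in maximum entropy data analysis," in "Maximum Entropy and Bayesian Methods," J. Skilling (Ed.), Kluwer, 1989.

[4] D. J. C. MacKay, "Bayesian interpolation," *Neural Computation*, Vol. 4, pp. 415–447, 1992.

[5] D. J. C. MacKay, "Comparison of approximate methods for handling hyperparameters," *Neural Computation*, Vol. 11, pp. 1035–1068, 1999.

[6] M. Shaked, "On mixtures from exponential families," *Journal of the Royal Statistical Society B*, Vol. 42, pp. 192–198, 1980.

[7] D. H. Wolpert, "On the use of evidence in neural networks," in "Advances in Neural Information Processing Systems 5," Morgan Kaufmann, pp. 539–546, 1993.

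[8] D. H. Wolpert and C. E. M. Strauss, "What Bayes has to say about the evidence procedure," in "Maximum Entropy and Bayesian Methods, Santa Barbara, 1993," G. R. Heidbreder (Ed.), Kluwer, 1996.
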